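# A Componentwise Lyapunov Theory for Asynchronous Stochastic Approximation: Every Max-Norm Contraction Has a Strongly Convex Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas and Tsitsiklis asked in 1996 whether value iteration has a smooth potential function for which the update of any single component is a descent direction. We show that it does, and that the potential can be chosen strongly convex. For every max-norm contraction $H$ on $\mathbb R^d$, we construct a strongly convex function $M$ with a Lipschitz gradient such that $\nabla M(x)=\Lambda(x)(x-H(x))$, where $\Lambda(x)$ is diagonal with entries between two positive constants. No linearity, monotonicity, differentiability, or reversibility is assumed. Tabular $Q$-learning is therefore stochastic coordinate descent, with state-dependent step sizes, on a smooth and strongly convex function. For a contraction factor $\beta$ close to one, the best worst-case condition number is $(1-\beta)^{-\Theta(d)}$, even for deterministic Markov decision processes. As an application, the average squared Bellman error of $Q$-learning along its own trajectory is $\mathcal O(1/\sqrt T)$ under every history-dependent behavior policy, with no exploration or mixing assumption. The constant in this bound is exponential in $d$, and we show that this reflects the true behavior of the algorithm.

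**Keywords:** asynchronous stochastic approximation • Lyapunov drift method • nested Moreau envelope • coordinate descent • $Q$-learning

## 1. Introduction

Stochastic approximation (SA) algorithms (Robbins and Monro 1951) are usually analyzed in one of two ways. In optimization, every expected update is a descent direction of a smooth objective, regardless of how the updated coordinates are chosen. In reinforcement learning (RL), no such objective is given, and one relies on the contraction property of a Bellman operator in the maximum norm.

The basic algorithm of the second kind is asynchronous SA:

$$x_{k+1}(i)=x_k(i)+\alpha_k(i)\big(H_i(x_k)-x_k(i)+w_k(i)\big),\qquad i=1,\dots,d. \tag{1}$$

Here $H$ is a max-norm contraction with fixed point $x^*$, $w_k$ is noise, and $\alpha_k(i)=0$ when component $i$ is not updated. We write $r(x)=x-H(x)$ for the residual, which in RL is the Bellman error.

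Bertsekas and Tsitsiklis (1996, section 4.3) asked whether there is a smooth potential for which the update of any component is a descent direction. Chen et al. (2024) identified this as a fundamental open problem and solved it for the *averaged* update. Their generalized Moreau envelope has a negative drift once the update is averaged over the stationary distribution of the sampling process. The resulting bounds depend on the mixing time and on the smallest stationary probability.

The componentwise question needs a different kind of function. The two contractions $H^\pm(x)=(\pm\beta x_2,0)$ have the same fixed point, but at $x=(0,1)$ they move the first component in opposite directions. Thus no function built from the norm and $x^*$ alone can work. For nonlinear $H$, moreover, the $i$-th partial derivative of the potential must vanish exactly on the surface $\{r_i=0\}$, which is in general only Lipschitz.

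### 1.1. Main Contributions

**1.1.1. A Strongly Convex Potential for Every Max-Norm Contraction.** We construct a strongly convex function $M$ with a Lipschitz gradient such that

$$\partial_iM(x)=m_i(x)\,r_i(x),\qquad 1\le m_i(x)\le\kappa,\qquad\text{for all } x \text{ and } i \tag{2}$$

(Theorem 1). This answers the componentwise question. Under (2), Algorithm (1) is stochastic coordinate descent on $M$ with step sizes $\alpha_k(i)/m_i(x_k)$. The result covers Bellman optimality operators, their regularized and robust versions, and the Shapley operators of discounted zero-sum games.

**1.1.2. The Optimal Condition Number.** For $\beta$ close to one, the construction gives $\kappa=(1-\beta)^{-\mathcal O(d)}$. We exhibit Markov decision processes (MDPs) that require $\kappa=(1-\beta)^{-\Omega(d)}$ (Theorem 4). The exponent counts the components that the sampling process may neglect. If fewer than $n$ are neglected at each step, then $n$ replaces $d$ in the exponent (Theorem 2).

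**1.1.3. Finite-Sample Guarantees Without Exploration.** For arbitrary adaptive sampling, we bound the cumulative squared residual at the updated components (Theorem 3). In particular, purely greedy $Q$-learning learns to predict the return that it actually collects, at rate $\mathcal O(1/\sqrt T)$ in time-averaged mean square (Corollary 2).

### 1.2. Summary of Our Technical Approach

**1.2.1. Freezing One Component at a Time.** If $|x_i-x_i^*|$ is close to $\|x-x^*\|_\infty$, then $r_i(x)$ has the sign of $x_i-x_i^*$. In this region, $(x_i-x_i^*)^2$ is a valid potential for component $i$. The other components form a contraction in $d-1$ variables with $x_i$ as a parameter, so by induction they have a potential $M_{-i}$. This suggests the function

$$\max_i\big\{K(x_i-x_i^*)^2+M_{-i}(x)\big\}.$$

For large $K$, the maximum is attained only at indices with nearly maximal error. At such an index, the first term also dominates the dependence of $M_{-i}$ on $x_i$.

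**1.2.2. Smoothness and Convexity.** There are two sources of nonsmoothness. The first is the maximum. We smooth it with a Moreau envelope, whose gradient is exactly zero on entries that are not nearly maximal. The second is that the fixed point of a subsystem is only a Lipschitz function of the frozen variables. We handle this with the regularization of Lasry and Lions (1986). That step can leave negative curvature in the frozen variables, but each of them has received much larger positive curvature at an outer level of the recursion. The final function is therefore strongly convex.

### 1.3. Related Literature

The asymptotic convergence of (1) is classical (Tsitsiklis 1994). Finite-sample bounds for contractive SA appear in Qu and Wierman (2020), Chen et al. (2024), and Chandak (2026); see Chen and Maguluri (2026) for a survey. Lee and Na (2024) use weighted $\ell_{2p}$-norms as smooth Lyapunov functions, with weights that depend on the sampling distribution.

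Temporal difference (TD) learning does not in general follow a gradient field (Barnard 1993). Ollivier (2018) showed that it does for reversible chains, and Liu and Olshevsky (2021) interpreted on-policy linear TD as gradient splitting. The closest result to ours is due to Sharifnassab and Sutton (2026). They show that every nontrivial expected one-state TD update decreases a weighted $\ell_1$-norm of the Bellman error; see also Frommer and Szyld (2023). Their potential is nonsmooth and is restricted to affine operators, so it does not cover control.

Property (2) is also related to ordinal and best-response potentials in games (Monderer and Shapley 1996, Voorneveld 2000, Kukushkin 2015). Ewerhart (2020) derived restrictive necessary conditions for ordinal potentials in smooth games. Our potential avoids second-order obstructions of this kind because it need not be twice differentiable (Section 2.3.1). To our knowledge, no smooth potential with strict componentwise descent was previously known for general Bellman optimality operators.

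## 2. A Componentwise Lyapunov Function for Asynchronous Stochastic Approximation

**Assumption 1 (Contraction).** *There exists $\beta\in(0,1)$ such that $\|H(x)-H(y)\|_\infty\le\beta\|x-y\|_\infty$ for all $x,y\in\mathbb R^d$.*

Weighted maximum norms reduce to this case by rescaling the coordinates.

**Assumption 2 (Adapted Sampling and Noise).** *The point $x_0$ is deterministic. For some filtration $\{\mathcal F_k\}$, the vectors $x_k$ and $\alpha_k\ge0$ are $\mathcal F_k$-measurable, $\mathbb E[w_k\mid\mathcal F_k]=0$, and $\mathbb E[w_k(i)^2\mid\mathcal F_k]\le\sigma^2(1+\|x_k-x^*\|_\infty^2)$ for all $i$.*

Throughout, $\delta=1-\beta$, $\eta\in(0,\delta/6]$ is a tunable parameter, and $K_n=(12/\eta)^n$. For $S\subseteq[d]=\{1,\dots,d\}$, the corresponding subvector of $x$ is $x_S$. For a differentiable function $f$, let

$$\mathcal D_f(x,h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle .$$

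### 2.1. Nested Moreau Envelope as a Smooth Potential

**Definition 1 (Partial Fixed Points).** For $S\subseteq[d]$, let $P_S(x)$ be the unique $y$ such that $y_{S^c}=x_{S^c}$ and $y_i=H_i(y)$ for all $i\in S$. Let $u_{S,i}(x)=x_i-[P_S(x)]_i$ and $\rho_S(x)=\|x-P_S(x)\|_\infty$.

The point $P_S(x)$ exists by the Banach fixed-point theorem, and it depends only on $x_{S^c}$.

**Definition 2 (Smooth Maximum and Smooth Square).** For a vector $v$, define $N(v)\ge0$ by

$$N(v)^2=(1+\eta)\min_y\big\{\|y\|_\infty^2+\eta^{-1}\|v-y\|_2^2\big\}.$$

For a real-valued function $g$ that is $1$-Lipschitz with respect to $\|\cdot\|_2$, and for $s\in\mathbb R$, define

$$\zeta_g(s,z)=\sup_{z'}\Big\{2(s-g(z'))^2-\tfrac2\eta\|z-z'\|_2^2\Big\},$$

$$q_g(s,z)=\inf_{s',z'}\Big\{\zeta_g(s',z')+2(s-s')^2+\tfrac4\eta\|z-z'\|_2^2\Big\}.$$

Up to scaling, $N^2$ is the generalized Moreau envelope of Chen et al. (2024) for the maximum norm with Euclidean smoothing. The function $q_g$ is a Lasry–Lions regularization that approximates $(s-g(z))^2$.

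**2.1.1. Construction of the Potential.** For $i\in S$, let $q_{S,i}(x)=q_g(x_i,x_{S^c})$, where $g$ is the map $x_{S^c}\mapsto[P_S(x)]_i$. Lemma 1 shows that this map is $1$-Lipschitz. When $S=[d]$, the variable $z$ is absent. Set $M_S^0=0$ and, for $1\le n\le|S|$,

$$M_S^n(x)=N\Big(\big(K_n\,q_{S,i}(x)+M^{n-1}_{S\setminus\{i\}}(x)\big)_{i\in S}\Big). \tag{3}$$

We call $M^n:=M^n_{[d]}$ the *nested Moreau envelope of depth $n$*.

**Theorem 1.** *Under Assumption 1, the function $M=M^d$ is differentiable and has the following properties for all $x,h\in\mathbb R^d$.*

1. *For every $i$, $\partial_iM(x)=m_i(x)r_i(x)$ with $1\le m_i(x)\le 11K_d/\delta$.*
2. *$\|h\|_2^2\le\mathcal D_M(x,h)\le 40dK_d\eta^{-2}\|h\|_2^2$. In particular, $M$ is strongly convex and $\nabla M$ is Lipschitz.*
3. *$K_d\|x-x^*\|_\infty^2\le M(x)\le(1+3\eta)K_d\|x-x^*\|_\infty^2$.*

By part (1), the derivative of $M$ along the update direction $-r_i(x)e_i$ is at most $-r_i(x)^2$, for every $i$. By part (3), $M/K_d$ can also be made an arbitrarily accurate approximation of the squared max-norm error.

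For reversible Markov chains, the Dirichlet principle says that the solutions of all boundary value problems minimize a single energy. Theorem 1 gives such a principle for every max-norm contraction.

**Corollary 1.** *Let $\mathcal X$ be a product of nonempty closed intervals, with coordinatewise projection $\Pi_{\mathcal X}$. A point $x$ minimizes $M$ over $\mathcal X$ if and only if $x=\Pi_{\mathcal X}(H(x))$. In particular, minimizing $M$ over the components in $S$ yields $P_S(x)$.*

*Proof.* By convexity, $x\in\mathcal X$ is a minimizer if and only if $\partial_iM(x)(y_i-x_i)\ge0$ for all $i$ and all $y\in\mathcal X$. By part (1), we may replace $\partial_iM(x)$ by $x_i-H_i(x)$. The resulting condition characterizes the projection. ∎

**2.1.2. Envelopes of Smaller Depth.** Stopping the recursion early gives a weaker descent property with a smaller constant.

**Theorem 2.** *Under Assumption 1, for each $n\in[d]$, the function $M^n$ is convex and differentiable. It satisfies part (3) and the upper bound in part (2) of Theorem 1, with $K_n$ in place of $K_d$. Moreover, $r_i(x)\,\partial_iM^n(x)\ge0$ for all $i$, and*

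$$\sum_{j\in J}r_j(x)\,\partial_jM^n(x)\ge\max_{j\in J}r_j(x)^2\qquad\text{whenever }|[d]\setminus J|<n. \tag{4}$$

Depth one plays the role of the generalized Moreau envelope, and it guarantees progress when every component is updated. Each further level tolerates one more neglected component and costs a factor of $12/\eta$.

### 2.2. Establishing a One-Step Drift Inequality

For the finite-sample results, we take $\eta=\delta/6$, so that $K_n=(72/\delta)^n$. Let $\varphi$ be any number with $\varphi\ge1440\,d\,(4+\sigma^2)/\delta^2$.

**Proposition 1.** *Under Assumptions 1 and 2, for each $n\in[d]$, the process $W_k=K_n+M^n(x_k)$ satisfies*

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le\big(1+\varphi\|\alpha_k\|_2^2\big)W_k-\sum_i\alpha_k(i)\,r_i(x_k)\,\partial_iM^n(x_k).$$

*Proof.* Let $h=x_{k+1}-x_k$. The conditional mean of $\langle\nabla M^n(x_k),h\rangle$ is the negative of the last sum. Because $|r_i(x)|\le2\|x-x^*\|_\infty$, Theorem 2 gives

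$$\mathbb E[\|h\|_2^2\mid\mathcal F_k]\le\|\alpha_k\|_2^2(4+\sigma^2)\big(1+\|x_k-x^*\|_\infty^2\big)\le\|\alpha_k\|_2^2(4+\sigma^2)\frac{W_k}{K_n}.$$

The claim follows from $\mathcal D_{M^n}(x_k,h)\le1440\,dK_n\delta^{-2}\|h\|_2^2$. ∎

The inequality holds conditionally on which components are updated. For this reason, no mixing argument is needed.

### 2.3. Finite-Sample Analysis

Let $c_0=1+\|x_0-x^*\|_\infty^2$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $\sum_{k<T}\|\alpha_k\|_2^2\le B$ almost surely, where $T\le\infty$, then*
$$\mathbb E\sum_{k<T}\sum_i\alpha_k(i)\,r_i(x_k)^2\le2c_0K_d\,e^{\varphi B}.$$

2. *If one component $I_k$ is updated at each step, with step size $\alpha=(\varphi T)^{-1/2}$, then*
$$\frac1T\sum_{k<T}\mathbb E\big[r_{I_k}(x_k)^2\big]\le6c_0K_d\sqrt{\varphi/T}.$$

3. *In the setting of part (2), suppose that $x_k$ and a set $J_k\subseteq[d]$ are measurable with respect to some $\mathcal G_k\subseteq\mathcal F_k$. If $|[d]\setminus J_k|<n\le d$ and $\mathbb P(I_k=i\mid\mathcal G_k)\ge p>0$ for all $i\in J_k$, then*
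$$\frac1T\sum_{k<T}\mathbb E\Big[\max_{i\in J_k}r_i(x_k)^2\Big]\le\frac{6c_0K_n}{p}\sqrt{\varphi/T}.$$

Without exploration, $x_k$ need not approach $x^*$, so the error is measured at the components that are sampled. In part (2), an adversary who sees the whole history may choose $I_k$. In part (3), the neglected components may change at every step, and for fixed $n$ the bound is polynomial in $d$, $1/\delta$, and $1/p$. In both cases the step size involves only the polynomial constant $\varphi$.

**2.3.1. The Regularity Cannot Be Improved.** Let $H(x)=\beta Px+b$, where $P$ is an irreducible stochastic matrix. Suppose that $M$ satisfies (2) and is twice differentiable at $x^*$, with Hessian $G$. Then $(Gh)_i=0$ whenever $((I-\beta P)h)_i=0$. Hence the $i$-th row of $G$ is $c_i$ times that of $I-\beta P$, and (2) gives $c_i\ge1$. Symmetry of $G$ implies $c_iP_{ij}=c_jP_{ji}$, so $P$ is reversible. This is a version of the obstruction of Barnard (1993). Theorem 1 shows that it disappears when only a Lipschitz gradient is required.

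**2.3.2. Pseudo-Contractions Do Not Suffice.** On $\mathbb R^3$, let $H_3=0$, and let $H_1$ and $H_2$ be the projections of $x_2$ and $-x_1$ onto $[-\beta|x_3|,\beta|x_3|]$. This map is nonexpansive and satisfies $\|H(x)\|_\infty\le\beta\|x\|_\infty$. With $x_3=1$, alternating the updates $x_2\leftarrow H_2(x)$ and $x_1\leftarrow H_1(x)$ cycles through the four points $(\pm\beta,\pm\beta,1)$. No function decreases strictly along a cycle, so (2) is impossible.

### 2.4. Proof of Theorems 1 and 2

We first establish the properties of the three ingredients of (3), and then argue by induction on the depth.

We use the following standard fact (Beck 2017, section 6.7, after a linear change of variables). Let $\psi$ be a finite convex function and let $\mathcal Q$ be a positive definite quadratic form. Then the Moreau envelope $E(v)=\min_y\{\psi(y)+\mathcal Q(v-y)\}$ is convex and differentiable, and $0\le\mathcal D_E(v,h)\le\mathcal Q(h)$. Its gradient is $\nabla\mathcal Q(v-\hat y)$, where $\hat y$ is the minimizer.

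**2.4.1. The Building Blocks.**

**Lemma 1.** *Let $i\in S$ and $S'\subseteq S$.*

1. *The map $x_{S^c}\mapsto[P_S(x)]_i$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$, and hence with respect to $\|\cdot\|_2$. The function $\rho_S$ is $2$-Lipschitz with respect to $\|\cdot\|_\infty$.*
2. *$|r_i(x)-u_{S,i}(x)|\le\beta\rho_S(x)$.*
3. *$\rho_{S'}(x)\le2\rho_S(x)$.*

*Proof.* Let $y=P_S(x)$ and $y'=P_S(x')$. Then

$$\|y_S-y_S'\|_\infty\le\beta\max\big(\|y_S-y'_S\|_\infty,\|x_{S^c}-x'_{S^c}\|_\infty\big),$$

which gives part (1). Part (2) follows from $r_i(x)-u_{S,i}(x)=H_i(y)-H_i(x)$. For part (3), note that $\rho_{S'}(y)=0$ and that $\rho_{S'}$ is $2$-Lipschitz. ∎

**Lemma 2.** *Let $q=q_g$ and $u=s-g(z)$. The function $q$ is differentiable, and the following hold.*

1. *$a^2-\frac4\eta\|b\|_2^2\le\mathcal D_q((s,z),(a,b))\le2a^2+\frac4\eta\|b\|_2^2$.*
2. *$u^2\le q(s,z)\le(1+\eta)u^2$.*
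3. *$\partial_sq(s,z)=cu$ for some $c\in[2,4]$, and $\|\nabla q\|_2^2\le\frac{16}\eta q$.*

*Proof.* Since $g$ is $1$-Lipschitz,

$$0\le\zeta_g(s,z)\le\sup_{t\ge0}\big\{2(|u|+t)^2-2t^2/\eta\big\}=\frac{2u^2}{1-\eta}.$$

The function $\psi(s,z)=\zeta_g(s,z)-2s^2+\frac2\eta\|z\|_2^2$ is finite and is a supremum of affine functions, so it is convex. Completing the squares in the definition of $q$ gives

$$q(s,z)=s^2-\tfrac4\eta\|z\|_2^2+\inf_{s',z'}\Big\{\psi(s',z')+(s-2s')^2+\tfrac8\eta\|z-z'/2\|_2^2\Big\}.$$

The infimum is the Moreau envelope of $(s,z)\mapsto\psi(s/2,2z)$ for the form $\mathcal Q(a,b)=a^2+\frac8\eta\|b\|_2^2$. This proves differentiability and part (1).

Choosing $(s',z')=(s-u/2,z)$ in the definition of $q$ gives

$$0\le q(s,z)\le\frac{u^2}{2(1-\eta)}+\frac{u^2}2\le(1+\eta)u^2.$$

Thus $q$ and $\nabla q$ vanish at $(g(z),z)$. Part (1) at this point, with increment $(u,0)$, gives $q(s,z)\ge u^2$. This proves part (2).

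Add the inequalities of part (1) at $(g(z),z)$ with increment $(u,0)$ and at $(s,z)$ with increment $(-u,0)$. The result is $2u^2\le u\,\partial_sq(s,z)\le4u^2$. Finally, part (1) and $q\ge0$ imply $0\le q+\langle\nabla q,h\rangle+\frac4\eta\|h\|_2^2$ for all $h$. Taking $h=-\frac\eta8\nabla q$ completes part (3). ∎

**Lemma 3.** *The function $N$ is a norm that is differentiable away from the origin, and the following hold.*

1. *$\|v\|_\infty\le N(v)\le\sqrt{1+\eta}\,\|v\|_\infty\le1.1\|v\|_\infty$.*
2. *$\mathcal D_N(v,a)\le\|a\|_2^2/(\eta N(v))$ for $v\ne0$.*
3. *For nonzero $v\ge0$, the vector $\lambda=\nabla N(v)$ satisfies $\lambda\ge0$, $\langle\lambda,v\rangle=N(v)$, and $1\le\sum_i\lambda_i\le1.1$. Moreover, $\lambda_i>0$ only if $v_i\ge(1-\eta)\|v\|_\infty$.*

*Proof.* The quantity $N(v)$ is the minimum of a norm of the pair $(y,y')$ subject to $y+y'=v$, so $N$ is a norm. Taking $y=v$ gives the upper bound in part (1). The lower bound follows from $\|v\|_\infty\le\|y\|_\infty+\|v-y\|_2$ and the Cauchy–Schwarz inequality.

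Since $N^2/(1+\eta)$ is a Moreau envelope, $N$ is differentiable at $v\neq0$ and

$$N(v+a)^2\le N(v)^2+2N(v)\langle\nabla N(v),a\rangle+\tfrac{1+\eta}\eta\|a\|_2^2.$$

Combining this with $2N(v)N(v+a)\le N(v)^2+N(v+a)^2$ gives part (2).

For part (3), let $y$ be the minimizer, $\tau=\|y\|_\infty$, and $\xi=(v-y)/\eta$. Then $\lambda$ is a positive multiple of $\xi$. By optimality, $\xi$ is a subgradient of $\frac12\|\cdot\|_\infty^2$ at $y$, so $\|\xi\|_1=\tau$ and $\langle\xi,y\rangle=\tau^2$. Hence $\xi_i\ne0$ implies $y_i=\tau\operatorname{sign}(\xi_i)$. In that case, $v_i=y_i+\eta\xi_i$ has the sign of $\xi_i$, and $|v_i|\ge\tau$. Since $v\ge0$ and $\|v\|_\infty\le(1+\eta)\tau$, we obtain $\lambda\ge0$ and the claim about its support.

Finally, the gradient of a norm satisfies $\langle\lambda,v\rangle=N(v)$ and $\langle\lambda,\mathbf 1\rangle\le N(\mathbf 1)$. Together with part (1), these give the bounds on $\sum_i\lambda_i$. ∎

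**2.4.2. The Induction.** The next proposition, applied with $S=[d]$, contains both theorems.

**Proposition 2.** *Let $0\le n\le|S|$. Set $\chi=1$ if $n=|S|$ and $\chi=0$ otherwise. Then $M_S^n$ is nonnegative and differentiable on $\mathbb R^d$, and it has the following properties.*

- **(P1)** *$M_S^n\le(1+3\eta)K_n\rho_S^2$. If $n\ge1$, then also $M_S^n\ge K_n\rho_S^2$.*
- **(P2)** *$\|\nabla M_S^n\|_2^2\le(20K_n/\eta)M_S^n$.*
- **(P3)** *For $j\in S$, $\partial_jM_S^n(x)=m\,r_j(x)$ for some $m\in[\chi,11K_n/\delta]$.*
- **(P4)** *If $J\subseteq S$ and $|S\setminus J|<n$, then $\sum_{j\in J}r_j\,\partial_jM_S^n\ge\max_{j\in J}r_j^2$.*
- **(P5)** *$\mathcal D_{M_S^n}(x,h)\ge\chi\|h_S\|_2^2-(5K_n/\eta)\|h_{S^c}\|_2^2$.*
- **(P6)** *$\mathcal D_{M_S^n}(x,h)\le40dK_n\eta^{-2}\|h\|_2^2$.*

*Proof.* The case $n=0$ is immediate, because $\chi=1$ then forces $S=\emptyset$. Let $n\ge1$, and assume the claims at depth $n-1$. The pair $(S\setminus\{i\},n-1)$ has the same value of $\chi$ as $(S,n)$. Write

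$$K=K_n\ge72/\delta,\qquad K'=K_{n-1}=\eta K/12\le K/72.$$

Also write $u_i=u_{S,i}$, $\rho=\rho_S$, $M_i=M^{n-1}_{S\setminus\{i\}}$, and $f_i=Kq_{S,i}+M_i$, so that $M_S^n=N(f)$.

*Step 1: Size.* By (P1) for $M_i$ and Lemma 1(3),

$$0\le M_i\le\tfrac32K'(2\rho)^2=\tfrac12\eta K\rho^2. \tag{5}$$

Lemma 2(2) then gives

$$Ku_i^2\le f_i\le K(u_i^2+2\eta\rho^2). \tag{6}$$

Thus $K\rho^2\le\|f\|_\infty\le(1+2\eta)K\rho^2$. Since $\sqrt{1+\eta}\,(1+2\eta)\le1+3\eta$, Lemma 3(1) yields (P1).

*Step 2: The gradient.* By Lemma 2(3), (P2) for $M_i$, and the Cauchy–Schwarz inequality,

$$\|\nabla f_i\|_2^2\le\frac{16K+20K'}\eta f_i\le\frac{17K}\eta f_i. \tag{7}$$

Fix $x$. If $\rho(x)>0$, then $f(x)\ne0$, and we set $\lambda=\nabla N(f(x))$.

If $\rho(x)=0$, then $f(x)=0$ by (6) and $\nabla f_i(x)=0$ by (7). In addition, $M_S^n(x+h)=\mathcal O(\|h\|_2^2)$ by (P1), so $M_S^n$ is differentiable at $x$ with zero gradient. In this case we set $\lambda=\nabla N(\mathbf 1)$.

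In both cases, $\lambda\ge0$ is a subgradient of $N$ at $f(x)$, and

$$\nabla M_S^n(x)=\sum_{i\in S}\lambda_i\nabla f_i(x),\qquad\sum_{i\in S}\lambda_if_i(x)=M_S^n(x),\qquad1\le\sum_{i\in S}\lambda_i\le1.1. \tag{8}$$

It follows that $\|\nabla M_S^n\|_2^2\le1.1\sum_i\lambda_i\|\nabla f_i\|_2^2\le(18.7K/\eta)M_S^n$, which proves (P2).

*Step 3: Componentwise descent.* If $\rho(x)=0$, then $r_j(x)=0$ for all $j\in S$, so (P3) and (P4) hold. Assume $\rho(x)>0$, and consider any $i$ with $\lambda_i>0$.

Lemma 3(3) gives $f_i\ge(1-\eta)K\rho^2$. By (6), $u_i^2\ge(1-3\eta)\rho^2$, and hence

$$|u_i|\ge(1-\delta/2)\rho\ge\rho/2 .$$

By Lemma 1(2) and the inequality $1-\delta\le(1-\delta/2)^2$, we have $|r_i-u_i|\le(1-\delta/2)|u_i|$. Therefore,

$$\delta/2\le r_i/u_i\le2. \tag{9}$$

By (P2) for $M_i$ and (5),

$$(\partial_iM_i)^2\le10KK'\rho^2\le K^2\rho^2/4\le K^2u_i^2.$$

Combining this with Lemma 2(3), we obtain

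$$K\le\partial_if_i/u_i\le5K. \tag{10}$$

Equations (9) and (10) show that $\partial_if_i/r_i\in[K/2,10K/\delta]$.

For $j\in S\setminus\{i\}$, the function $q_{S,i}$ does not depend on $x_j$. Thus $\partial_jf_i=\partial_jM_i$, and (P3) for $M_i$ applies. We conclude that, for every $j\in S$, the derivative $\partial_jf_i$ equals $r_j$ times a number in $[\chi,10K/\delta]$. Now (8) gives (P3).

For (P4), it suffices by (8) to show that $\sum_{j\in J}r_j\partial_jf_i\ge\max_{j\in J}r_j^2$ whenever $\lambda_i>0$. If $i\notin J$, this is (P4) for $M_i$. If $i\in J$, all terms are nonnegative, and (9) and (10) give

$$r_i\,\partial_if_i\ge\frac{K\delta}2u_i^2\ge9\rho^2.$$

This is enough, because $|r_j|\le2\rho$ for all $j\in S$ by Lemma 1(2).

*Step 4: Convexity.* Let $v=f(x)$ and $a=f(x+h)-f(x)$. By (8),

$$\mathcal D_{M_S^n}(x,h)=\Delta+\sum_i\lambda_i\mathcal D_{f_i}(x,h),\qquad\Delta:=N(v+a)-N(v)-\langle\lambda,a\rangle\ge0. \tag{11}$$

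By Lemma 2(1) and (P5) for $M_i$,

$$\mathcal D_{f_i}(x,h)\ge Kh_i^2-\frac{4K}\eta\|h_{S^c}\|_2^2+\chi\|h_{S\setminus\{i\}}\|_2^2-\frac{5K'}\eta\big(h_i^2+\|h_{S^c}\|_2^2\big).$$

Since $5K'/\eta=5K/12$ and $\eta\le 1/6$, the right-hand side is at least $\chi\|h_S\|_2^2-(4.1K/\eta)\|h_{S^c}\|_2^2$. Substituting into (11) and using $1\le\sum_i\lambda_i\le1.1$ proves (P5).

*Step 5: Smoothness.* By (7), the gradient of $\sqrt{f_i+\epsilon}$ has norm at most $\sqrt{17K/(4\eta)}$ for every $\epsilon>0$. Hence $\sqrt{f_i}$ is Lipschitz with this constant. Setting $t=\sqrt{17K/(4\eta)}\,\|h\|_2$, we obtain

$$|a_i|\le t\big(2\sqrt{N(v)}+t\big).$$

If $t^2<N(v)$, then $\|a\|_2^2\le9dt^2N(v)$, and Lemma 3(2) gives $\Delta\le9dt^2/\eta$. Otherwise $\|a\|_\infty\le3t^2$, and $\Delta\le2N(a)\le6.6t^2$. In either case,

$$\Delta\le9dt^2/\eta=38.25\,dK\eta^{-2}\|h\|_2^2.$$

By Lemma 2(1) and (P6) for $M_i$,

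$$\mathcal D_{f_i}(x,h)\le\Big(\frac{4K}\eta+\frac{40dK'}{\eta^2}\Big)\|h\|_2^2\le\frac{11}9\,dK\eta^{-2}\|h\|_2^2.$$

Since $38.25+1.1\cdot\frac{11}9<40$, Equation (11) gives (P6). ∎

### 2.5. Solving the Recursion

We now prove Theorem 3, using the normalization of Robbins and Siegmund (1971). Fix $n$, and let

$$U_k=\sum_i\alpha_k(i)r_i(x_k)\partial_iM^n(x_k)\ge0,\qquad\pi_k=\prod_{j<k}\big(1+\varphi\|\alpha_j\|_2^2\big)^{-1}.$$

Because $\pi_{k+1}$ is $\mathcal F_k$-measurable, Proposition 1 gives

$$\mathbb E[\pi_{k+1}W_{k+1}]+\mathbb E[\pi_{k+1}U_k]\le\mathbb E[\pi_kW_k].$$

Sum over $k<T$, and use $\pi_{k+1}\ge e^{-\varphi B}$ and $W_0\le2c_0K_n$. This yields

$$\mathbb E\sum_{k<T}U_k\le2c_0K_ne^{\varphi B}. \tag{12}$$

Part (1) follows from (12) with $n=d$ and Theorem 1(1). Part (2) is the case $B=1/\varphi$, divided by $\alpha T$. For part (3), Theorem 2 gives $\mathbb E[U_k\mid\mathcal G_k]\ge\alpha p\max_{i\in J_k}r_i(x_k)^2$, and we apply (12) with $B=1/\varphi$. ∎

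## 3. Applications in RL

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma$. The Bellman operator

$$[H(Q)](s,a)=\mathcal R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a')$$

satisfies Assumption 1 with $\beta=\gamma$ and $d=|\mathcal S||\mathcal A|$. Its fixed point is the optimal $Q$-function $Q^*$.

### 3.1. $Q$-Learning Under an Arbitrary Behavior Policy

At time $k$, $Q$-learning (Watkins and Dayan 1992) changes only the entry $(S_k,A_k)$, by adding

$$\alpha\Big(\mathcal R(S_k,A_k)+\gamma\max_aQ_k(S_{k+1},a)-Q_k(S_k,A_k)\Big).$$

The actions may depend on the history in any way. Let $\mathcal F_k$ be the history up to and including $A_k$, and define

$$\varepsilon_k=[Q_k-H(Q_k)](S_k,A_k),\qquad g_k=\max_aQ_k(S_k,a)-Q_k(S_k,A_k),$$

$$G_k=\mathbb E\Big[\sum_{j\ge0}\gamma^j\mathcal R(S_{k+j},A_{k+j})\,\Big|\,\mathcal F_k\Big].$$

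These are the Bellman error, the gap to the greedy action, and the expected return that the learning agent goes on to collect.

**3.1.1. Finite-Sample Bounds.** Let $\varphi=7200d/\delta^4$ and $C_Q=12(72/\delta)^d\sqrt\varphi/\delta^2$.

**Corollary 2.** *Let $0\le Q_0\le1/\delta$ and $\alpha=(\varphi T)^{-1/2}$. For every MDP and every behavior policy,*

$$\frac1T\sum_{k<T}\mathbb E[\varepsilon_k^2]\le\frac{C_Q}{\sqrt T},$$

$$\frac1T\sum_{k<T}\mathbb E\big[(Q_k(S_k,A_k)-G_k)^2\big]\le\frac1{\delta^2}\Big(\frac{4C_Q}{\sqrt T}+\frac3T\sum_{k<T}\mathbb E[g_k^2]\Big).$$

*Proof.* The iterates remain in $[0,1/\delta]^d$. Thus Assumption 2 holds with $\sigma=1/\delta$, and $c_0\le2/\delta^2$. The first bound is Theorem 3(2).

Let $Z_k=Q_k(S_k,A_k)-G_k$. Since $G_k=\mathcal R(S_k,A_k)+\gamma\mathbb E[G_{k+1}\mid\mathcal F_k]$, we have

$$Z_k=\varepsilon_k+\gamma\,\mathbb E[Z_{k+1}+g_{k+1}+\xi_k\mid\mathcal F_k],$$

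where $\xi_k=\max_aQ_k(S_{k+1},a)-\max_aQ_{k+1}(S_{k+1},a)$ satisfies $|\xi_k|\le\alpha/\delta$.

Define $\|X\|_T^2=T^{-1}\sum_{k<T}\mathbb E[X_k^2]$. Because $|Z_T+g_T|\le1/\delta$, shifting the index of $Z+g$ by one increases this norm by at most $1/(\delta\sqrt T)$. The triangle and Jensen inequalities, together with $\alpha\le1/\sqrt T$, give

$$\delta\|Z\|_T\le\|\varepsilon\|_T+\|g\|_T+\frac2{\delta\sqrt T}.$$

Squaring and using $12/(\delta^2T)\le C_Q/\sqrt T$ proves the second bound. ∎

For a greedy agent, $g_k=0$. Such an agent may never find an optimal policy, but its estimates become accurate predictions of its own returns.

**3.1.2. Related Literature on $Q$-Learning.** Existing bounds on $\|Q_k-Q^*\|_\infty$ assume a finite cover time (Even-Dar and Mansour 2003), a fixed irreducible behavior chain (Chen et al. 2024, Li et al. 2024, Peng 2026), or time-varying policies that keep exploring (Nanda and Chen 2025, Singh et al. 2026). Under those assumptions, they control a stronger criterion, and the best of them have far smaller constants. Corollary 2 applies when those assumptions fail.

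### 3.2. Order-Wise Tightness

We next show that the exponential constants cannot be avoided. The example is in the spirit of the exponentially long executions of the asynchronous Bellman–Ford algorithm (Bertsekas and Tsitsiklis 1989, chapter 6).

**Theorem 4.** *Let $\gamma\ge0.95$, $n\ge2$, and $\Gamma=(8\delta)^{-(n-1)}$. There exist a deterministic MDP with $d=9n$ state-action pairs and a point $Q_0$ with $\|Q_0-Q^*\|_\infty=1$ such that the following hold.*

1. *Every differentiable $M$ satisfying (2) has $\kappa\ge\Gamma$.*
2. *If $M$ is $\mu$-strongly convex, $\nabla M$ is $L$-Lipschitz, and $\operatorname{sign}\partial_iM=\operatorname{sign}r_i$ for all $i$, then $L/\mu\ge\Gamma$.*
3. *There is a constant $c$ such that, for every $\alpha\in(0,1]$, $Q$-learning started at $Q_0$ satisfies $\alpha\sum_k\varepsilon_k^2\ge\Gamma/3$ along some trajectory of length at most $c/\alpha$.*

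*Proof.* *Step 1: The MDP.* Level $\ell\in[n]$ has states $\mathsf A_\ell,\mathsf B_\ell,\mathsf C_\ell$, each with three actions. The following actions have reward one:

$$a_\ell:\mathsf A_\ell\to\mathsf C_\ell,\qquad b_\ell:\mathsf B_\ell\to\mathsf A_\ell,\qquad c_\ell:\mathsf C_\ell\to\mathsf B_\ell,\qquad p_\ell:\mathsf C_\ell\to\mathsf A_{\ell-1}\ \ (\ell\ge2).$$

Every other action is *idle*. It has reward zero and leads to the next state in a fixed cyclic ordering of $\mathcal S$. Thus $Q^*=1/\delta$ on rewarding actions and $Q^*=1/\delta-1$ on idle actions.

The box $\{0\le Q-Q^*\le1\}$ is invariant under all updates. In this box, the maximum at each state is attained by a rewarding action. Denote each rewarding entry of $Q-Q^*$ by the name of its action, and set $p_1=0$. Updates with step size one, which we call *exact*, take the form

$$a_\ell\leftarrow\gamma\max(c_\ell,p_\ell),\qquad b_\ell\leftarrow\gamma a_\ell,\qquad c_\ell\leftarrow\gamma b_\ell,\qquad p_\ell\leftarrow\gamma a_{\ell-1}.$$

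No entry appears in its own target. Let $Q_0-Q^*$ have $a_1=1$ and all other entries zero.

*Step 2: A long sequence of updates.* Since $\gamma^4>3/4$ and $1-\gamma^6\le6\delta$, there is an integer $R$ with $\gamma^4\sum_{j<R}\gamma^{6j}\ge1/(8\delta)$.

Suppose that $a_\ell=v\in(0,1]$ and that all other rewarding entries at levels $\ell,\dots,n$ are zero. We claim that a finite sequence of exact updates at these levels brings all of these entries to zero, with squared changes summing to at least $(8\delta)^{-(n-\ell)}v^2$.

For $\ell=n$, update $a_n$. For $\ell<n$, perform the following round.

1. Update $p_{\ell+1},a_{\ell+1},b_\ell,a_\ell,p_{\ell+1}$ in this order. Afterward, $a_{\ell+1}=\gamma^2v$, $b_\ell=\gamma v$, and $a_\ell=p_{\ell+1}=0$.
2. Apply the claim at level $\ell+1$.
3. Update $c_\ell,b_\ell,a_\ell,c_\ell$ in this order.

The round restores the initial configuration, with $\gamma^3v$ in place of $v$. Perform $R$ rounds, and then update $a_\ell$. The squared changes sum to at least

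$$(8\delta)^{-(n-\ell-1)}\gamma^4v^2\sum_{j<R}\gamma^{6j}\ge(8\delta)^{-(n-\ell)}v^2,$$

which proves the claim. For $\ell=1$, we obtain a sequence of exact updates from $Q_0$ to $Q^*$ whose squared changes sum to at least $\Gamma$.

*Step 3: Parts (1) and (2).* In part (2), normalize $\mu=1$. During an exact update of size $t$, the magnitude of the corresponding residual falls linearly from $t$ to zero. Hence $M$ decreases by at least $t^2/2$. This follows by integration in part (1) and from strong convexity in part (2). Therefore,

$$M(Q_0)-M(Q^*)\ge\Gamma/2 .$$

On the segment from $Q^*$ to $Q_0$, only $a_1$ varies, and its residual equals $a_1$. The left-hand side is thus at most $\kappa/2$ in part (1) and at most $L/2$ in part (2).

*Step 4: Part (3).* Replace each exact update by a block of $m=\lceil\tau/\alpha\rceil$ updates of the same entry with step size $\alpha$. Before each of them, reach the required state by at most $3n$ idle actions. These do not affect the rewarding entries or their targets.

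A block acts as one update with step size $\omega=1-(1-\alpha)^m\ge1-e^{-\tau}$. If the residual at its start is $t$, the block contributes at least

$$\alpha t^2\sum_{j<m}(1-\alpha)^{2j}\ge\omega t^2/2$$

to $\alpha\sum_k\varepsilon_k^2$. The sum of these lower bounds over the finitely many blocks is a continuous function of $\omega$, and it is at least $\Gamma/2$ at $\omega=1$. It is therefore at least $\Gamma/3$ for a sufficiently large $\tau$ that does not depend on $\alpha$. The trajectory has length $\mathcal O(1/\alpha)$. ∎

For $\gamma\ge0.95$, Theorems 1 and 4 show that the logarithm of the best worst-case condition number is $\Theta(d\log(1/\delta))$. To compare with Corollary 2, halve the rewards and $Q_0$, so that $0\le Q_0\le1/\delta$. Part (3) then gives an average squared Bellman error of at least $(\Gamma/12)\sqrt{\varphi/T}$ for all $T\ge c^2\varphi$.

**Remark 1.** The dependence on the depth in Theorem 2 is also necessary. Append any number of components with $H_i\equiv0$ to the example, and hold them at zero. At depth $9n$, Inequality (4) implies $r_i\partial_iM\ge r_i^2$ for each original component. Step 3 again gives $M(Q_0)-M(Q^*)\ge\Gamma/2$.

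**Remark 2.** Part (3) is a nonlinear phenomenon, as the $\ell_1$ argument of Frommer and Szyld (2023) and Sharifnassab and Sutton (2026) shows. For $H(x)=Ax+b$, let $\nu=(I-|A|^\top)^{-1}\mathbf 1$, so that $\|\nu\|_1\le d/\delta$. A noiseless update of component $i$ with step size $\alpha\le1$ decreases $\sum_j\nu_j|r_j|$ by at least $\alpha|r_i|$, and it does not increase $\|x-x^*\|_\infty$. Hence $\alpha\sum_kr_{I_k}(x_k)^2\le4d\|x_0-x^*\|_\infty^2/\delta$ for every update order.

### 3.3. $Q$-Learning with Function Approximation

Let $\theta\mapsto Q_\theta$ be twice continuously differentiable. Consider the mean dynamics of semi-gradient $Q$-learning when the state-action pairs are weighted by the multipliers of Theorem 1:

$$\dot\theta=\sum_{s,a}m_{s,a}(Q_\theta)\,[H(Q_\theta)-Q_\theta](s,a)\,\nabla_\theta Q_\theta(s,a). \tag{13}$$

**Corollary 3.** *For every $\eta\in(0,\delta/6]$ and every such parameterization, Equation (13) is the gradient flow of $M(Q_\theta)$, and*

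$$\|Q_{\theta(t)}-Q^*\|_\infty\le\sqrt{1+3\eta}\,\|Q_{\theta(0)}-Q^*\|_\infty\qquad\text{for all }t\ge0.$$

*If $Q_\theta=\Phi\theta$ and $\Phi$ has full column rank, then $\theta(t)$ converges exponentially to a unique equilibrium $\bar\theta$, and*

$$\|\Phi\bar\theta-Q^*\|_\infty\le\sqrt{1+3\eta}\,\min_\theta\|\Phi\theta-Q^*\|_\infty.$$

*Proof.* By Theorem 1(1) and the chain rule, the right-hand side of (13) is $-\nabla_\theta M(Q_\theta)$, which is locally Lipschitz. Thus $M(Q_{\theta(t)})$ is nonincreasing and $\int\|\dot\theta\|_2^2\,dt\le M(Q_{\theta(0)})$, so solutions exist for all time. In the linear case, $M(\Phi\theta)$ is strongly convex, and the flow converges exponentially to its minimizer. Both inequalities follow from Theorem 1(3). ∎

With fixed weights, semi-gradient methods can diverge (Baird 1995, Tsitsiklis and Van Roy 1997). Stabilizing weights are known for linear policy evaluation (Kolter 2011, Sutton et al. 2016). Corollary 3 shows that bounded positive stabilizing weights also exist for control, and that one weight function serves all parameterizations. These weights depend on the model, so the corollary is an existence result and does not provide an implementable algorithm.

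## 4. Conclusion

We have shown that the residual of every max-norm contraction is a diagonal rescaling of the gradient of a smooth and strongly convex function. This answers the question of Bertsekas and Tsitsiklis in its componentwise form and identifies tabular $Q$-learning as stochastic coordinate descent. The potential gives finite-sample guarantees under arbitrary adaptive sampling. Its exponential condition number, and the corresponding constant for $Q$-learning, are unavoidable in the worst case. It remains open which MDPs admit polynomially conditioned potentials, and whether their multipliers can be estimated from data.
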